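# The Price of Finite GSNR: A Curse of Dimensionality for Convex Optimization with Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning on non-iid data, the update received by the server is a distorted copy of the global gradient. FedGSNR measures the distortion by the Gradient Signal to Noise Ratio (GSNR) $r$ and argues, by analogy with Shannon's formula, that GSNR governs the number of communication rounds. We study this question for smooth convex losses on $\mathbb R^d$ at relative accuracy $1/\kappa$. The server sees only updates with worst-case errors, and no loss values.

Exact gradients need $O(d\log\kappa)$ rounds. We prove that for every finite $r$, deterministic servers need $2^d-1$ rounds already when $\log\kappa=O_r(d)$. For fixed $d$ and fixed $r\ge 400^d$, their complexity is $\Theta(\log^d\kappa)$. If $1+r^2=\kappa^\beta$ with $1/\beta$ not an integer, it is $\Theta((\log\kappa)^{\min\{d,\lceil1/\beta\rceil\}})$ for fixed $d$. Shannon's capacity therefore determines the exponent of the round complexity. For randomized servers, every finite $r$ and every $\delta>0$, we prove a lower bound of $\kappa^{1/2-\delta}$ rounds for large $\kappa$, in dimension $O_{r,\delta}(\log^2\kappa)$. Quadratic losses need only $O_r(d^2\log\kappa)$ rounds for every $r>0$.

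## 1 Introduction

Federated learning (McMahan et al., 2017) trains a model from updates computed on the participants' own data. With non-iid data, these updates differ systematically from the global gradient. The paper *FedGSNR* describes the difference by one number, the cotangent $r$ of the angle between the local and global gradients. It rescales each update by choosing the number of local steps. Its motivation is that a round is a use of a noisy channel, so a larger GSNR should deliver more information per round. It does not derive a round complexity from this idea.

The channel view suggests a simple answer. A solution has about $d\log\kappa$ bits, and each round delivers about $\frac12\log(1+r^2)$ bits per coordinate. One might then expect a finite GSNR to cost at most a polynomial factor over the $O(d\log\kappa)$ rounds of cutting-plane methods.

We show that this expectation is correct for quadratic losses and wrong by an exponential factor for convex ones. A relative error lets a steep direction hide a shallow one. To see the shallow direction, the server must first minimize along the steep direction. On a curved valley it must repeat that work after each move, so the costs of successive directions multiply.

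Our contributions, all for the model of Section 2, are as follows:

- We prove a curse of dimensionality. For every finite GSNR, deterministic servers need exponentially many rounds in $d$ to obtain $O_r(d)$ bits of accuracy.
- We give matching algorithms in fixed dimension for sufficiently large GSNR. Apart from boundary cases, the deterministic complexity is a power of $\log\kappa$. Its exponent is the smaller of $d$ and $\log\kappa/\log(1+r^2)$ rounded up.
- We prove that randomized servers need $\kappa^{1/2-\delta}$ rounds in dimension $O_{r,\delta}(\log^2\kappa)$. With exact gradients, such a bound requires dimension polynomial in $\kappa$.
- We show that quadratic losses remain solvable in polynomially many rounds at every fixed positive GSNR.

**Related Work.** Relative gradient errors go back to Polyak (1987). Vasin et al. (2025) study how much error accelerated methods tolerate, and Gaucher et al. (2026) connect such errors to Byzantine-robust learning. The closest lower bound is due to Vasin & Gasnikov (2026). For a class of gradient methods, they show that any fixed relative error rules out the rate $O(1/N^2)$, using quadratics in dimension $2(N+1)$. As in the classical bounds of Nemirovski & Yudin (1983), the dimension there grows linearly with the number of rounds $N$. To our knowledge, no earlier result excludes a method that tolerates a fixed relative error and uses $\mathrm{poly}(d,\log\kappa)$ rounds. Appendix A discusses further work and the origin of our tools.

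## 2 Preliminary

### 2.1 Optimization with Finite GSNR

The global loss $F:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $w^*$ with $\|w^*\|\le D$. The server must output $w$ with $F(w)-F(w^*)\le\varepsilon$. We write $\kappa=LD^2/\varepsilon\ge2$.

Let $\mu_l$ and $\mu_g$ be the local and global gradients, and let $r>0$ be the cotangent of their angle. In the large-batch limit, Theorem 3.7 of FedGSNR chooses $n=\langle\mu_l,\mu_g\rangle/\|\mu_l\|^2$ local steps. This gives $\|n\mu_l-\mu_g\|=\|\mu_g\|/\sqrt{1+r^2}$. An error bound of this form is preserved by averaging over participants, so we take it as the model of a round.

**Definition 2.1 (Round with GSNR $r$).** The server sends any $w\in\mathbb R^d$ and receives a reply $u$ with

$$\|u-\nabla F(w)\|\le\alpha\|\nabla F(w)\|,\qquad \alpha=(1+r^2)^{-1/2}.\tag{1}$$

Any reply satisfying (1) is allowed, and it may depend on the history. The server knows $L,D,\varepsilon,r$ and receives no other information about $F$.

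Let $N_{\det}(d,\kappa,r)$ be the smallest worst-case number of rounds of a deterministic server. Let $N_{\rm rand}(d,\kappa,r)$ be the same quantity for randomized servers that succeed with probability at least $1/2$. Computation at the server is free.

**Remark 2.2.** The error in (1) models systematic distortion, such as that of an unrepresentative cohort. Our lower bounds do not cover a server that can also obtain exact losses or exact global gradients, or one whose errors are unbiased.

### 2.2 Center of Gravity

Grünbaum (1960) proved that a halfspace whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. We use the following consequence.

**Fact 2.3.** Start with a ball of radius $R$ in an $n$-dimensional normed space, and repeatedly intersect the current body with such a halfspace. If a fixed ball of radius $\rho$ survives every cut, there are at most $3n\ln(R/\rho)$ cuts.

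## 3 Determine the Round Complexity by GSNR

We begin with the lower bound. All proofs are in Appendix B.

**Theorem 3.1.** *There is a universal constant $c_0$ with the following property. Let $0<r<\infty$, and let $1\le h\le d$ and $b\ge1$ be integers with*

$$\log_2\kappa\ \ge\ (h-1)\log_2(1+r^2)+c_0bh .$$

*Then $N_{\det}(d,\kappa,r)\ge b^h-1$.*

The hard loss contains $h$ nested binary searches, each of which takes $b$ steps. Each search is hidden behind the next one, at the price of a factor $1+r^2$ in $\kappa$.

The next theorem shows that this price is essentially correct.

**Theorem 3.2.** *If $h\ge1$ is an integer and $1+r^2\ge1600\,h\,\kappa^{1/h}$, then $N_{\det}(d,\kappa,r)\le (Cd\log(h\kappa))^h$ for a universal constant $C$.*

The method is Algorithm 1. Each level computes an approximate proximal point by cutting planes and obtains its cuts from the level below.

---

**Algorithm 1** Nested cutting planes, with $L=D=1$

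Set $M=(1+r^2)/(32h)$, $t_j=M^j/20$ and $s_j=\frac14+\frac{j}{4h}$. If any reply $u$ at a point $x$ satisfies $2\|u\|(1+\|x\|)\le\varepsilon$, halt and output $x$. Otherwise output the point returned by $\mathrm{Prox}_h(0)$.

$\mathrm{Prox}_0(y)$: obtain a reply $u_0$ at $y$, then a reply $u$ at $x=y-t_0u_0$. Return $(x,u)$.

$\mathrm{Prox}_j(y)$ for $j\ge1$: let $K$ be the ball of radius $\|y\|+3$ about the origin, and repeat:

1. Let $c$ be the centroid of $K$, and let $(x,u)=\mathrm{Prox}_{j-1}\big(y/M+(1-1/M)c\big)$.
2. Put $v=u+(x-y)/t_j$. If $\|v\|\le s_j\|u\|$, return $(x,u)$.
3. Replace $K$ by $K\cap\{w:\langle v,w-c\rangle\le0\}$.

---

For fixed $r$ and growing $\kappa$, the hypothesis of Theorem 3.2 eventually fails. We then recurse on the dimension instead.

**Theorem 3.3.** *If $r\ge400^d$, then $N_{\det}(d,\kappa,r)\le\big(Cd(d+\log\kappa)\big)^d$ for a universal constant $C$.*

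Together these results describe the role of the capacity $\log(1+r^2)$.

**Corollary 3.4.**

1. *For every finite $r$, if $\log_2\kappa\ge d\,(\log_2(1+r^2)+2c_0)$, then $N_{\det}\ge2^d-1$.*
2. *Fix $d$. Let $\kappa\to\infty$ with $400^d\le r(\kappa)<\infty$ and $\log(1+r^2)/\log\kappa\to\beta\in[0,\infty)$. If $1/\beta\notin\{1,\dots,d-1\}$, where $1/0=\infty$, then*
$$N_{\det}=\Theta\big((\log\kappa)^{\min\{d,\lceil1/\beta\rceil\}}\big).$$
3. *For a given function $r(\kappa)$, the complexity $N_{\det}$ is bounded by a polynomial in $d$ and $\log\kappa$, for all $d$ and all large $\kappa$, if and only if $\log(1+r^2)=\Omega(\log\kappa)$.*

Thus a deterministic server can use polynomially many rounds exactly when each update carries a constant fraction of the digits required in the answer.

## 4 The Square-Root Barrier in Polylogarithmic Dimension

With exact gradients, accelerated descent needs $O(\sqrt\kappa)$ rounds in any dimension (Nesterov, 1983), and cutting planes are much faster in low dimension. A finite GSNR removes almost all of this advantage, even for randomized servers.

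**Theorem 4.1.** *For every $0<r<\infty$ and $0<\delta<1/2$ there is a constant $C=C(r,\delta)$ such that*

$$N_{\rm rand}(d,\kappa,r)\ge\kappa^{1/2-\delta}\qquad\text{whenever }\kappa\ge C\text{ and }d\ge C\log^2\kappa .$$

The proof arranges classical hard functions, each with $k$ secret vectors, in a tree of depth $h$. Each secret stays hidden until the subtree that guards it has been solved. All nodes of one depth share the same coordinates, which keeps the dimension small. Each level multiplies the number of rounds by $k$ and multiplies $\kappa$ by $O_r(k^2)$.

Neither lower bound can be obtained from quadratic losses.

**Proposition 4.2.** *If $F$ is known to be quadratic, then for every $r>0$ a deterministic server succeeds in $O\big(d^2\log(\kappa(1+1/r))\big)$ rounds.*

## 5 Conclusion

Under worst-case errors and without loss values, a finite GSNR changes the round complexity of convex optimization from polynomial to exponential in the dimension for deterministic servers. In fixed dimension and for large GSNR, Shannon's capacity sets the exponent.

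Two gaps remain. Our matching upper bound for fixed $r$ requires $r\ge400^d$. For randomized servers, Theorem 4.1 gives $2^{\Omega(\sqrt d)}$ rather than $2^{\Omega(d)}$.

## A Related Work

**Heterogeneity.** Patel et al. (2024; 2026) analyze local SGD under additive bounds on gradient or Hessian heterogeneity. Their rates are dimension-free. GSNR is a relative measure, and our results concern its interaction with the dimension.

**Nested searches.** Etessami et al. (2020) force one binary search inside another to prove a lower bound for planar Tarski fixed points. Theorem 3.1 uses the same general idea at arbitrary depth, under the constraint of convexity. Recursive hard instances also appear in the memory lower bounds of Blanchard (2024), and recursive cutting planes in Blanchard et al. (2023).

**Other tools.** A single block in Theorem 4.1 is based on the hard function of Nemirovski & Yudin (1983). We smooth it by a softmax as in Bullins (2020) and hide it with random vectors as in Woodworth & Srebro (2016). The relative stopping test in Algorithm 1, and the separating hyperplane obtained from an inexact proximal step, follow Solodov & Svaiter (1999).

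## B Proofs of Lemmas and Theorems

Throughout, $\varphi:[0,\infty)\to[0,1]$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Dots denote derivatives along a line. The symbols $O(\cdot)$ and $c>0$ stand for universal constants. An instance extends to a higher dimension by adding $\frac12w_i^2$ for each new coordinate and reporting those coordinates exactly.

### B.1 Proof of Theorem 3.1

Let $\omega=2^{-c_1b}$, where $c_1$ is a large universal integer. For $x\in\mathbb R^h$ define

$$|x|_0=0,\qquad |x|_j^2=\omega^{-8}|x|_{j-1}^2+x_j^2 .$$

At level $j$ we use the pseudometrics

$$\pi_j(x,x')=\omega^{-1}|x-x'|_{j-1}^{1/2},\qquad \varrho_j(x,x')=\max\{\pi_j(x,x'),\,|x_j-x_j'|\}.$$

If $\varrho_j(x,x')\ge\omega$, then $|x-x'|_j\ge\omega$. Hence

$$\varrho_j(x,x')\ge\omega\quad\Longrightarrow\quad\pi_{j+1}(x,x')\ge\omega^{-1/2}\ge3.\tag{2}$$

**Step 1: the losses.** A level-$j$ *bump* with center $\bar x$ and height $a$ is a function

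$$\pm a\,\varphi\big(2|x-\bar x|_{j-1}^2/(\omega a)^4\big).$$

It depends only on $x_1,\dots,x_{j-1}$ and vanishes outside its *region* $\{\pi_j(\cdot,\bar x)<a\}$.

Call $z_j$ *admissible* if it is a finite sum of bumps whose heights are powers of two in $[\omega,1/4]$, and bumps of equal height have disjoint regions. With respect to $|\cdot|_{j-1}$, a bump has first derivative $O(\omega^{-2}a^{-1})$ and second derivative $O(\omega^{-4}a^{-3})$. Its values at two points differ by $O(\min\{a,\pi_j^2/a\})$. Summing over heights gives a universal $K\ge1$ such that

$$|z_j|\le\tfrac12,\qquad |z_j(x)-z_j(x')|\le K\pi_j(x,x'),\tag{3}$$

$$|\dot z_j|\le K\omega^{-3}|\dot x|_{j-1},\qquad|\ddot z_j|\le K\omega^{-7}|\dot x|^2_{j-1}.\tag{4}$$

Let $H$ be smooth and convex, with $H'(t)=\operatorname{sign}t$ for $|t|\ge\omega$ and $H''\le2/\omega$. Put $E_j=\omega^{9(j-1)}$ and $G_j=(16/\alpha)^{j-1}$. For admissible $z_1,\dots,z_h$ define

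$$F(w)=\sum_{j=1}^hE_j\Big[\tfrac12x_j^2+H\big(x_j-z_j(x)\big)\Big],\qquad x_j=G_jw_j/E_j .$$

Let $Q=\sum_jE_j\dot x_j^2$. Then $\sum_jE_j|\dot x|_{j-1}^2\le2\omega^9Q$. For small $\omega$, (4) therefore gives

$$Q/2\le\ddot F\le5Q/\omega .\tag{5}$$

So $F$ is convex and $L$-smooth with $L=5G_h^2/(E_h\omega)$. Also by (4),

$$\sum_{l>i}E_l|\partial_{x_i}z_l|\le KE_i\sum_{m\ge1}\omega^{5m+1}\le E_i/4 .$$

Consequently,

$$\partial_{w_i}F=G_i\big(x_i+H'(x_i-z_i(x))+\xi_i\big),\qquad|\xi_i|\le\tfrac14.\tag{6}$$

Write $e_j(x)=|x_j-z_j(x)|$, and say that $x$ *hits* level $j$ if $e_j(x)\le\omega$. If $x$ misses level $j$, then (6) and $|z_j|\le\frac12$ give

$$|\partial_{w_j}F|\ge G_j/4.\tag{7}$$

By (5), a step in coordinate $j$ then lowers $F$ by at least $E_j\omega/160$. Put $\varepsilon=E_h\omega/200$. Every $\varepsilon$-optimal point hits all levels. In particular $\|w^*\|\le2$. With $D=2$ we obtain

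$$LD^2/\varepsilon\le\alpha^{-2(h-1)}\omega^{-19h},$$

which is at most $\kappa$ for $c_0=19c_1$.

**Step 2: the adversary.** Initially every $z_j$ is zero. A query $x$ is *presented* to levels $h,h-1,\dots$ in turn. Level $j$ acts as follows.

1. Let $\Delta(x)$ be the minimum of $1$ and the $\varrho_j$-distances from $x$ to the queries presented earlier to this level.
2. If $\Delta(x)>0$, let $a$ be the largest power of two not exceeding $\Delta(x)/(100K)$. If $a\ge\omega$ and $e_j(x)<a$, add to $z_j$ a bump of height $a$ centered at $x$. Choose its sign so that $e_j(x)$ increases by $a$.
3. If $x$ now hits level $j$, pass it to level $j-1$. Otherwise stop.

If the process stops at level $j$, the reply is $u_i=\partial_{w_i}F$ for $i\ge j$, computed from the current $F$, and $u_i=G_ix_i$ for $i<j$. If $x$ hits every level, the reply is the current gradient.

**Lemma B.1.** *Each $z_j$ remains admissible. Let $x'$ be presented to level $j$, and let $e^0$ be the value of $e_j(x')$ just after it is processed. At all later times:*

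1. *$e^0/2\le e_j(x')\le3e^0/2$.*
2. *If $e^0\le\omega$, then $z_j$ is unchanged near $x'$.*
3. *If $e^0>\omega$, then $e_j(x')>\omega$ and $x'_j-z_j(x')$ keeps its sign.*

*Proof.* We use induction over the added bumps. Consider a new bump with center $x$ and height $a$, and an earlier query $x'$ with $\pi_j(x,x')<2a$. Since $\Delta(x)\ge100Ka$, we have $|x_j-x_j'|\ge100Ka$. By (3), just before the bump is added,

$$e_j(x')\ge100Ka-a-2Ka\ge90a.\tag{8}$$

The center of an earlier bump of height $a$ has $e^0<2a$, and hence $e_j\le3a$. By (8), it lies at $\pi_j$-distance at least $2a$ from $x$. This proves admissibility.

The later bumps whose regions contain $x'$ thus have distinct heights. By (8), each height is at most $e^0/60$. Their sum is at most $e^0/30$, which proves item 1. Items 2 and 3 follow from (8) and $a\ge\omega$. ∎

Treat the server's output as one more query. From now on, $F$ and $z_j$ denote the final functions.

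Suppose a query stopped at level $j$. By Lemma B.1, coordinates $i\ge j$ of its reply are exact for the final $F$. By (6), the other coordinates have total error at most

$$\tfrac54\sum_{i<j}G_i\le\alpha G_j/8 .$$

By (7), the reply satisfies (1). A query that hit every level received the exact gradient. So the whole transcript is valid for $F$, and a correct server's output hits every level.

**Step 3: counting.** By the rule and Lemma B.1, every query presented to level $j$ satisfies

$$\Delta(x)\le400K\max\{e_j(x),\omega\}.\tag{9}$$

Let $p$ be a query presented to level $j$ that hits it. Put $K'=2500K^2$, and let $\omega\le R\le1/K'$. Let $x$ be the first query presented to this level with $\varrho_j(x,p)\le R$.

By (3), $e_j(x)\le3KR$. By (9), $\Delta(x)\le1200K^2R<1$. So some earlier query $x'$ lies within $1200K^2R$ of $x$. By the choice of $x$,

$$R<\varrho_j(x',p)\le K'R/2 .$$

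Apply this with $R=\omega,\omega K',\dots,\omega K'^{\,b-1}$, which is allowed when $c_1$ is large. We obtain $b$ queries presented to level $j$. They lie within distance $1/2$ of $p$, and their pairwise distances are at least $\omega$.

We now construct sets $P_j$ of $b^j$ queries presented to level $j$, with pairwise $\varrho_j$-distances at least $\omega$. Taking $p$ to be the output gives $P_1$. Every member of $P_j$ was presented to level $j+1$ and hit it, so it yields $b$ queries at that level. By (2), the groups coming from different members are at distance at least $2$. Their union is $P_{j+1}$.

There are therefore at least $b^h$ queries, including the output. ∎

### B.2 Proof of Theorem 3.2

Normalize $L=D=1$. The hypothesis gives $\alpha\le1/40$, $M\ge50$ and $t_h\ge\kappa$. A reply $u$ for a gradient $g$ satisfies $\|u-g\|\le2\alpha\|u\|$ and $\|g\|\le2\|u\|$. Hence the halting rule is correct by convexity.

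Unless the algorithm halts, we show that $\mathrm{Prox}_j(y)$ returns a point $x$ and its reply $u$ with

$$\|u+(x-y)/t_j\|\le s_j\|u\|.\tag{10}$$

For $j=0$ we have

$$\|u-u_0\|\le2\alpha(\|u\|+\|u_0\|)+\|u_0\|/20 .$$

This implies $\|u-u_0\|\le\|u\|/6$, which gives (10).

For $j\ge1$, (10) is the return test, so it suffices to bound the number of cuts. Let $z$ minimize $F+\|\cdot-y\|^2/(2t_j)$. Since $\|z-w^*\|\le\|y-w^*\|$, the initial body contains the unit ball about $z$.

Consider a cut, so that $\|v\|>s_j\|u\|\ge\|u\|/4$. The guarantee of the inner call reads

$$\|v+(1-1/M)(x-c)/t_{j-1}\|\le s_{j-1}\|u\| .$$

It follows that

$$\langle v,c-x\rangle\ge t_{j-1}\|v\|\big(\|v\|-s_{j-1}\|u\|\big)\ge\frac{t_{j-1}\|u\|\|v\|}{4h}.$$

Strong convexity of the proximal objective gives

$$\langle v,x-z\rangle\ge\frac{\|x-z\|^2}{t_j}-2\alpha\|u\|\|x-z\|\ge-t_j\alpha^2\|u\|^2\ge-\frac{t_{j-1}\|u\|\|v\|}{8h}.$$

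Adding these inequalities shows that the cut keeps the ball of radius $t_{j-1}\|u\|/(8h)$ about $z$.

All arguments of Prox have norm at most $3h$, so (10) gives $\|x\|\le3h+2t_{j-1}\|u\|$. Either $t_{j-1}\|u\|\ge1$, or $\|x\|\le3h+2$. In the second case, the failure of the halting test gives $t_{j-1}\|u\|\ge c\varepsilon/h$. So a fixed ball of radius $c\varepsilon/h^2$ survives every cut. By Fact 2.3, each call makes $O(d\log(h\kappa))$ inner calls.

Finally, let $x$ be returned by $\mathrm{Prox}_h(0)$, and let $g=\nabla F(x)$. By (10), $\|x+t_hg\|\le0.6\,t_h\|g\|$. Therefore

$$F(x)-F(w^*)\le\langle g,x-w^*\rangle\le\|g\|-0.4\,t_h\|g\|^2\le1/t_h\le\varepsilon .\qquad∎$$

### B.3 Proof of Theorem 3.3

Normalize $L=D=1$ and use the halting rule of Algorithm 1. Put $\gamma=25^{-d}/8$ and $\tau_k=25^k\gamma$. Since $r\ge400^d$, every reply satisfies $\|u-g\|_1\le\gamma\|u\|_1$. Write $\bar u=u/\|u\|_1$.

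Let $Q\subseteq[-2,2]^d$ be an axis-parallel box with at most $k$ free coordinates and $\ell_\infty$-diameter $\ell$. We construct a procedure that either halts or returns $x\in Q$ and its reply with

$$\langle\bar u,x-y\rangle\le\tau_k\ell\qquad\text{for all }y\in Q.\tag{11}$$

If $Q$ is a point, one query suffices. Otherwise let $z$ minimize $F$ on $Q$. We maintain $o\in Q$ and $R\le\ell$ with $\|z-o\|_\infty\le R$, starting from $R=\ell$.

**One phase.** For each free coordinate $i$, call the procedure on

$$Q_i=\{y\in Q:\ y_i=o_i,\ \|y-o\|_\infty\le2R\}.$$

If the result $(x,u)$ satisfies (11) for $Q$, return it. Otherwise we claim that

$$\operatorname{sign}(u_i)(z_i-o_i)\le R/2,\tag{12}$$

where $\operatorname{sign}0=1$.

Suppose (12) fails. Write $\tau=\tau_{k-1}$, and let a prime denote replacement of coordinate $i$ by $o_i$. Then $z'\in Q_i$. Since $F(z)\le F(x)$,

$$\langle\bar u,z'-x\rangle+|\bar u_i|R/2\le\langle\bar u,z-x\rangle\le3\gamma R\le3\tau R .$$

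The inner call guarantees $\langle\bar u,x-y\rangle\le4\tau R$ on $Q_i$. Hence $|\bar u_i|\le14\tau$, and $\langle\bar u,z'-y\rangle\le7\tau R$ on $Q_i$.

For any $y\in Q$, the point $z'+(R/\ell)(y'-z')$ belongs to $Q_i$. So $\langle\bar u,z'-y'\rangle\le7\tau\ell$, and

$$\langle\bar u,x-y\rangle\le4\tau R+7\tau\ell+14\tau\ell\le\tau_k\ell .$$

This is (11), a contradiction.

By (12), the server can move each $o_i$ by at most $R/4$, staying in $Q$, and replace $R$ by $3R/4$.

**Termination.** After $O(d+\log\kappa)$ phases, $R\le\ell\gamma\varepsilon/(24d^{3/2})$. Query $o$. Unless the server halts, $\|u\|_1\ge\varepsilon/(6\sqrt d)$. Smoothness then gives

$$\|u-\nabla F(z)\|_1\le\gamma\|u\|_1+dR\le2\gamma\|u\|_1 .$$

Since $\langle\nabla F(z),z-y\rangle\le0$ on $Q$, we get $\langle\bar u,o-y\rangle\le R+2\gamma\ell\le\tau_k\ell$. So $(o,u)$ satisfies (11).

Run the procedure on $[-2,2]^d$. It uses at most $(Cd(d+\log\kappa))^d$ rounds. Suppose it returned a pair $(x,u)$. The point $y=w^*-\operatorname{sign}(u)$ lies in the box, and convexity gives

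$$\langle\bar u,x-y\rangle=1+\langle\bar u,x-w^*\rangle\ge1-3\gamma>4\tau_d .$$

This contradicts (11). The procedure therefore halts with an $\varepsilon$-optimal point. ∎

### B.4 Proof of Corollary 3.4

Item 1 is Theorem 3.1 with $h=d$ and $b=2$.

For item 2, put $h=\min\{d,\lceil1/\beta\rceil\}$. Then $(h-1)\beta<1$, so Theorem 3.1 applies with $b=\Omega(\log\kappa)$. If $h=d$, Theorem 3.3 gives the upper bound. Otherwise $h\beta>1$, and Theorem 3.2 applies.

For item 3, sufficiency is Theorem 3.2 with a constant $h$. Conversely, suppose $\log(1+r^2)/\log\kappa\to0$ along a sequence. Theorem 3.1 gives $N_{\det}=\Omega(\log^d\kappa)$ along that sequence for every fixed $d$. No single polynomial satisfies all these bounds. ∎

### B.5 Proof of Theorem 4.1

Fix a small $\gamma>0$. We construct replies with relative error $O(\gamma)$, so that (1) holds when $\gamma$ is a small universal multiple of $\alpha$. We write $X\lesssim Y$ for $X\le C_\gamma Y$, where $C_\gamma$ depends only on $\gamma$. Let $k$ be a sufficiently large integer, and put $q=k/\gamma$. The integers $m$ and $h$ are chosen later.

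**Step 1: one block.** A *block* consists of vectors $v_1,\dots,v_k\in\mathbb R^m$ of norm at most one. For $y=(y_1,\dots,y_k)\in(\mathbb R^m)^k$, put $\|y\|_\infty=\max_i\|y_i\|$ and $a_i=\langle v_i,y_i\rangle$.

Let $\chi(s)=\sqrt{1+s^2}-1-2s$. It satisfies $\chi(0)=0$, $-3\le\chi'\le-1$ and $0<\chi''\le1$. Define

$$\lambda_i=\chi(qa_i)-i/\gamma,\qquad S=\frac1q\ln\sum_ie^{\lambda_i},\qquad\pi_i=e^{\lambda_i-qS},$$

$$\nu=4\Big(\sum_i\|y_i\|^q\Big)^{1/q},\qquad t=S+20-\nu,$$

$$p(y)=\max_{0\le\vartheta\le1}\big\{\vartheta(S+20)+(1-\vartheta)\nu-\vartheta^2/2\big\}.$$

The function $p$ is convex. The maximizer is $\theta=\min\{1,\max\{0,t\}\}$, and

$$\nabla p=\theta\nabla S+(1-\theta)\nabla\nu,\qquad \ddot p=\theta\ddot S+(1-\theta)\ddot\nu+\mathbf 1_{\{0<t<1\}}\dot t^{\,2}.\tag{13}$$

The second identity holds almost everywhere on each line. This suffices below because $\nabla p$ is locally Lipschitz.

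We have $4\|y\|_\infty\le\nu\le5\|y\|_\infty$ and $|S|\le3\|y\|_\infty+1$. These imply:

- $p\ge\max\{1,\nu\}$.
- If $\nu\ge100$, then $t\le-4$, and $p=\nu$ nearby.
- If $t\le1$, then $\nu\ge9$.

For $\|\dot y\|_\infty\le1$, direct differentiation gives $\dot S,\dot\nu=O(1)$, $\ddot S=O(q)$ and $\nu\ddot\nu=O(q)$. Hence

$$\dot p=O(1),\qquad p\,\ddot p=O(q).\tag{14}$$

We next define *switches* that do not react to small values of $a_i$. Replace $\chi$ by $\tilde\chi(s)=(1-\varphi(|s|))\chi(s)$, and mark the resulting quantities with a tilde. Since $|\tilde\chi-\chi|\le6$, we have $|\tilde t-t|\le6/q$ and $e^{-12}\le\tilde\pi_i/\pi_i\le e^{12}$.

Choose a smooth function $\psi$ that is zero on $(-\infty,7/q]$ and constant on $[1/2,\infty)$. We require $0\le\psi'\le1$, $\psi'=1$ on $[8/q,1/4]$, and $\psi''=O(q)$. Set

$$A_i(\pi)=\pi_i\,\varphi\Big(\frac{\gamma^3\sum_{l<i}\pi_l^2}{\pi_i^2}\Big)\,\varphi\Big(\frac{8\sum_{l>i}\pi_l^2}{\gamma^3\pi_i^2}\Big),\qquad b_i(y)=\psi(\tilde t)\,A_i(\tilde\pi)\in[0,1].$$

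Call $y$ *unsolved* if $\nu\ge100$, or if $|a_i|\le1/q$ for some $i$.

**Lemma B.2.**

1. *The switches are $C^2$ and have pairwise disjoint compact supports in $\{\nu<100\}$.*
2. *$|\dot b_i|\lesssim k\,\theta\|\pi\|\,\|\dot y\|_\infty$ and $|\ddot b_i|\lesssim k\,\ddot p$.*
3. *If the $v_i$ are unit vectors, then $y^\circ=(3v_i)_i$ satisfies $p(y^\circ)\le17$. At every unsolved point,*
$$p\ge18,\qquad\|\nabla p\|\ge c\big(\theta\|\pi\|+k^{-1/2}\big).\tag{15}$$

*Proof.* (1) The factor $\psi(\tilde t)$ is constant near the origin and vanishes near $\{\nu\ge100\}$. If $i<l$ and a point lies in both supports, then

$$\tilde\pi_i^2\le2\tilde\pi_l^2/\gamma^3\le\tilde\pi_i^2/2,$$

which is impossible.

(2) Put $W=q\ddot S=\operatorname{Var}_\pi(\dot\lambda)+\sum_l\pi_l\ddot\lambda_l$. The functions $\chi$ and $\tilde\chi$ agree outside $[-2,2]$, and $\chi''\ge c$ on that interval. Therefore

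$$(\dot{\tilde\lambda}_l-\dot\lambda_l)^2+|\ddot{\tilde\lambda}_l|=O(\ddot\lambda_l).$$

Since $\tilde\pi$ and $\pi$ are comparable,

$$\sum_l\tilde\pi_l\Big[(\dot{\tilde\lambda}_l-q\dot S)^2+|\ddot{\tilde\lambda}_l|\Big]=O(W).$$

Using $\dot{\tilde\pi}_l=\tilde\pi_l(\dot{\tilde\lambda}_l-q\dot{\tilde S})$ and its derivative, we obtain

$$\|\dot{\tilde\pi}\|^2=O(\|\pi\|W),\quad\|\ddot{\tilde\pi}\|_1=O(W),\quad q^2(\dot{\tilde S}-\dot S)^2=O(W),\quad q|\ddot{\tilde S}|=O(W).$$

On the support of $A_i$ we have $\|\pi\|\lesssim\pi_i$. Its formula then gives $\|\nabla A_i\|\lesssim1$ and $\|\nabla^2A_i\|\lesssim1/\|\pi\|$. So $A=A_i(\tilde\pi)$ satisfies $\dot A^2+|\ddot A|\lesssim W$.

We always have $\psi(\tilde t)\le\theta$. If $\tilde t\ge7/q$, then $\theta\ge1/q$. If $7/q\le\tilde t\le1/2$, then $0<t<3/4$, and (13) gives

$$q\ddot p\ge\theta W+q\ddot\nu/4+q\dot t^{\,2}.$$

In $\ddot b_i$, the term $\psi\ddot A$ has absolute value $\lesssim\theta W\le q\ddot p$. The other terms occur only when $7/q\le\tilde t\le1/2$. Their total absolute value is

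$$\lesssim|\dot{\tilde t}|\sqrt W+q\dot{\tilde t}^{\,2}+|\ddot{\tilde t}|\ \lesssim\ q\dot t^{\,2}+W/q+\ddot\nu\ \lesssim\ q\ddot p .$$

For the first derivative, take $\|\dot y\|_\infty\le1$. Then $\dot{\tilde t}=O(1)$ and $\|\dot{\tilde\pi}\|=O(q\|\pi\|)$. So $|\dot b_i|\lesssim(1+q\theta)\|\pi\|$, and $q\theta\ge1$ on the support.

(3) We have $0\le p-\max\{\nu,S+19.5\}\le1/8$. At $y^\circ$, $\nu\le15$ and $S\le-3+\gamma$, so $p\le17$. If some $|a_i|\le1/q$, then $S\ge-1-3/q$. Thus $p\ge18$ at every unsolved point. Convexity now gives

$$\|\nabla p\|\ge\frac{p-17}{\|y-y^\circ\|}\ge\frac{p-17}{\sqrt k\,(p/4+3)}\ge\frac c{\sqrt k}.$$

It remains to compare $\|\nabla p\|$ with $\theta\|\pi\|$. This is immediate if $\theta\in\{0,1\}$. Otherwise $S\ge-1-3/q$ and $\nu\ge17$. Each index $i$ falls into at least one of three cases.

- If $a_i>2$, then $\pi_i\le e^{3-q}$.
- If $\|y_i\|\le3$, then $\|\nabla_{y_i}\nu\|\le4(12/17)^{q-1}$.
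- Otherwise, the cosine between $v_i$ and $y_i$ is at most $2/3$.

The component $\nabla_{y_i}p$ is a nonnegative combination of $-v_i$ and $y_i$, and the coefficient of $-v_i$ is at least $\theta\pi_i$. In all three cases, therefore,

$$\|\nabla_{y_i}p\|\ge c\,\theta\pi_i-O(e^{-cq}).$$

The combined error $O(\sqrt k\,e^{-cq})$ is $O(k^{-1/2})$, which proves (15). ∎

**Step 2: the tree.** Place a block at every node of a complete $k$-ary tree with $h$ levels. Set

$$\eta=c_\gamma/k,\qquad\sigma=\sqrt k/(\gamma\eta),$$

where $c_\gamma>0$ is sufficiently small. For a node $B$ with children $B_1,\dots,B_k$ and a *scale* $s>0$, define

$$\Phi_B(s,x,x')=\tfrac12s^2p(x/s)^2+\eta\,\Phi_{B_i}\big(s\,b_i(x/s),\ \sigma x'\big).\tag{16}$$

Here $x\in\mathbb R^{km}$, and $x'$ contains the coordinates of all deeper levels. The index $i$ is the one with $b_i(x/s)>0$, or any index if all switches vanish. At a leaf the second term is absent. We extend $\Phi_B$ to $s=0$ by continuity.

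**Lemma B.3.** *Suppose the subtree at $B$ has $j$ levels. Then:*

1. *$\Phi_B(0,\cdot)$ depends only on $j$. In particular, (16) is well defined.*
2. *$|\partial_s\Phi_B|\le C_1s$ for a universal constant $C_1$.*
3. *$\nabla\Phi_B$ is Lipschitz on $\{s\ge0\}$, with constant $L_j\le C_\gamma^jk^{2j-1}$.*
4. *$\sqrt{\Phi_B}$ is convex, and hence so is $\Phi_B$.*

*Proof.* We use induction on $j$. When $\nu(x)\ge100s$, the first term of (16) is $\nu(x)^2/2$ and all switches vanish. This gives item 1. Since the supports are disjoint, a single index $i$ works in (16) near every point with $s>0$.

Put $y=x/s$ and $s'=s\,b_i(y)$. We may assume $\|y\|_\infty\le25$ in the following estimates, since otherwise $s'=0$ and the first term is $\nu(x)^2/2$.

The $s$-derivative of the first term is $s\,p\,(p-\langle y,\nabla p\rangle)=O(s)$. By (14), its Hessian in $(s,x)$ has norm $O(q)$. Along a line in $(s,x)$, put $\zeta=\dot x-y\dot s$. Then

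$$\dot s'=\dot s\,b_i+\langle\nabla b_i,\zeta\rangle,\qquad\ddot s'=\nabla^2b_i[\zeta,\zeta]/s .$$

So Lemma B.2 and (14) give $\|\nabla s'\|\lesssim k$ and $\|\nabla^2s'\|\lesssim k^2/s$. Since $s'\le s$,

$$|\partial_s\Phi_B|\le O(s)+C_\gamma\eta k\,C_1s,$$

which proves item 2 for small $c_\gamma$. The chain rule also gives

$$L_j\lesssim k+\eta\big[(k^2+\sigma^2)L_{j-1}+k^2\big]\lesssim k+k^2L_{j-1},\qquad L_0=0.$$

These bounds are uniform in $s>0$ and extend to $s=0$. This proves item 3.

For item 4, the function $\sqrt{\Phi_B}$ is positively homogeneous of degree one, so it suffices to take $s=1$. Since convexity is local, we may also fix $i$. Write $P'=\sqrt{2\Phi_{B_i}}$ and

$$P(x,x')=\sqrt{p(x)^2+\eta P'(b_i(x),\sigma x')^2}.$$

Use the subscript $0$ for values at an arbitrary base point. Apply the Cauchy–Schwarz inequality, and then bound $P'$ below by its tangent plane:

$$P_0P\ \ge\ p_0\,p(x)+\eta P_0'P'(b_i(x),\sigma x')\ \ge\ p_0\,p(x)+\tau b_i(x)+\text{an affine function}.$$

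Both inequalities are equalities at the base point. Here $\tau=\eta\,\partial_s\Phi_{B_i}$, evaluated there, so $|\tau|\le C_1\eta$. If $P_0'=0$, the last two terms are absent.

Since $p_0\ge1$, Lemma B.2(2) shows that the right side is convex for small $c_\gamma$. Thus $P$ has a touching convex minorant at every point, so $P$ is convex. ∎

Choose all vectors in the tree independently and uniformly from the unit sphere. For $w=(w_1,\dots,w_h)\in(\mathbb R^{km})^h$, let $F(w)=\Phi_{\rm root}(1,w)$.

By Lemmas B.2 and B.3, $F(y^\circ,0)\le145$. Also $F(w)\ge8\|w\|^2/k$, because $p\ge\nu$ and $\eta\sigma^2\ge1$. Hence we may take $D=5\sqrt k$. If $w_1$ is unsolved for the root, then $F(w)\ge162$. With $\varepsilon=1$, every such point is an incorrect output, and

$$LD^2/\varepsilon\le(C_\gamma k^2)^h.\tag{17}$$

**Step 3: the replies.** Order the vectors recursively as follows: those in the subtree of child $1$, then $v_1$, then those in the subtree of child $2$, then $v_2$, and so on. There are at least $k^h$ vectors.

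Let $F_n$ be the function obtained by keeping the first $n$ vectors and replacing all others by zero. In round $n$, the adversary replies with $\nabla F_n(w)$ if this satisfies (1), and with $\nabla F(w)$ otherwise.

Fix $n\le k^h$. Let $B^1,\dots,B^J$ be the path from the root to the block containing the $n$-th vector. Let $i_j$ be the first index in $B^j$ whose vector is not among the first $n-1$. For $j<J$, the node $B^{j+1}$ is child $i_j$ of $B^j$. In $B^J$, the index $i_J$ is that of the $n$-th vector.

Given $w$, use the switches of $F_{n-1}$ to define

$$s_1=1,\qquad y^j=\sigma^{j-1}w_j/s_j,\qquad s_{j+1}=s_j\,b_{i_j}(y^j),$$

for as long as $j\le J$ and $s_j>0$. Call these levels *reached*. Call $w$ *typical* if, at each reached level, either $\nu(y^j)\ge100$ or

$$|\langle v_l,y^j_l\rangle|<1/q\qquad\text{for all vectors }v_l\text{ of }B^j\text{ with }l\ge i_j.\tag{18}$$

**Lemma B.4.** *If $w$ is typical, then $w_1$ is unsolved for the root, and*

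$$\|\nabla F_n(w)-\nabla F(w)\|=O(\gamma)\|\nabla F(w)\|.$$

*Proof.* Every reached point $y^j$ is unsolved. Since $\tilde\chi=0$ on $[-1,1]$, the switches of $F$, $F_n$ and $F_{n-1}$ agree near $y^j$. Under (18), with $i=i_j$,

$$\tilde\pi_l=e^{-(l-i)/\gamma}\,\tilde\pi_i\qquad(l\ge i).\tag{19}$$

So $b_l(y^j)=0$ for $l>i$. The recursion (16) therefore continues along the path, enters a subtree whose vectors are all among the first $n-1$, or reaches scale zero. In the last two cases, the deeper gradient components of $F$ and $F_n$ coincide. Only reached levels can contribute an error.

Fix a reached level, and put $g_j=\nabla_{w_j}F$ and $Z_j=(\eta\sigma)^{j-1}s_j$. By (16) and Lemma B.3(2),

$$g_j=Z_j\big(p\nabla p+\tau\nabla b_l\big),\qquad|\tau|\le C_1\eta,$$

where $l$ is the active index. The same formula holds for $F_n$. By Lemma B.2 and the choice of $c_\gamma$, in both formulas $\|\tau\nabla b_l\|\le\gamma\|\nabla p\|$, with $p$ the block function of $F$. In particular,

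$$\|g_j\|\ge Z_j\|\nabla p\|/2\ge cZ_j/\sqrt k.\tag{20}$$

If $\nu(y^j)\ge100$, there is no error at this level. Otherwise, use hats for the quantities of $F_n$. Let $\Pi$ be the sum of $\pi_l$ over the indices whose vectors are zero in $F_n$.

By (18), the corresponding $\lambda_l$ change by at most $3$. Hence $|S-\hat S|=O(1/q)$ and $\|\nabla S-\nabla\hat S\|=O(\Pi)$. Since $p,\hat p=O(1)$ here, (13) gives

$$\|p\nabla p-\hat p\nabla\hat p\|=O(\theta\Pi+1/q).$$

By (15), $1/q=O(\gamma)\|\nabla p\|$. The error at level $j$ is therefore

$$O\big(\gamma\|g_j\|+Z_j\theta\Pi\big).\tag{21}$$

If $j=J$, only indices $l>i_J$ are set to zero. By (19), $\Pi=O(\gamma)\|\pi\|$. So (21) is $O(\gamma\|g_j\|)$.

If $j<J$, then $\Pi=O(\pi_i)$ with $i=i_j$. The same conclusion holds when $\theta\pi_i\le\gamma\|\nabla p\|$. In the remaining case, (15) gives

$$\pi_i\ge c\gamma\|\pi\|,\qquad\theta\ge c\gamma/\sqrt k\ge28/q .$$

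The first inequality and (19) show that both cutoffs in $A_i(\tilde\pi)$ equal one, for small $\gamma$. The second gives $\psi(\tilde t)\ge\theta/8$. Thus $b_i\ge c\,\theta\pi_i$, and level $j+1$ is reached. Applying (20) at that level,

$$\|g_{j+1}\|\ge cZ_j\,\eta\sigma\,\theta\pi_i/\sqrt k=cZ_j\theta\pi_i/\gamma .$$

So (21) is $O\big(\gamma(\|g_j\|+\|g_{j+1}\|)\big)$. Summing the squared errors over the levels proves the lemma. ∎

**Step 4: every query is typical.** Suppose a server uses fewer than $k^h$ rounds. Fix its random seed and count its output as a last query. Consider the auxiliary run in which round $n$ is always answered by $\nabla F_n$.

In this run, the $n$-th query and its points $y^j$ depend only on the first $n-1$ vectors. They are therefore independent of the vectors tested in (18). If $\nu(y^j)<100$, then $\|y_l^j\|\le25$. By the standard spherical cap bound, each test fails with probability at most $2e^{-m/(1250q^2)}$.

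There are at most $hk^{h+1}$ tests. For a suitable $m=O(q^2h\log k)$, they all pass with probability at least $2/3$. On this event, Lemma B.4 shows that the auxiliary run is the actual run and that its output is incorrect. Averaging over the seed, some fixed $F$ makes the server fail with probability at least $2/3$.

Finally, fix $k=k(r,\delta)$ so large that $\log k/\log(C_\gamma k^2)\ge\frac12-\frac\delta2$. Take $h=\lfloor\log\kappa/\log(C_\gamma k^2)\rfloor$. By (17), the instance belongs to the required class. For large $\kappa$,

$$k^h\ge\kappa^{1/2-\delta/2}/k\ge\kappa^{1/2-\delta}.$$

The dimension is $hkm=O_{r,\delta}(\log^2\kappa)$. ∎

### B.6 Proof of Proposition 4.2

Normalize $L=D=1$, so that $\nabla F(w)=Aw-b$ with $\|A\|,\|b\|\le1$. Put $\gamma=\sqrt{1-\alpha^2}$ and $R=2/\gamma$. By (1), every reply satisfies $\langle u,g\rangle\ge\gamma\|u\|\|g\|$.

We cut in the space of pairs $(A',b')$ with $A'$ symmetric, under the norm $\max\{\|A'\|,\|b'\|\}$. Start from the ball of radius $2$. Given the centroid $(\hat A,\hat b)$, query a minimizer $x$ of $\frac12x^\top\hat Ax-\hat b^\top x$ over $\|x\|\le R$. Then either $\hat Ax=\hat b$, or $\|x\|=R$ and $\hat Ax-\hat b$ is a negative multiple of $x$.

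If $(R+1)\|u\|\le(1-\alpha)\varepsilon$, output $x$, which is correct by convexity. Otherwise $\|g\|\ge c\gamma^3\varepsilon$. Put $v=u/\|u\|$ in the first case above, and $v=u/\|u\|+x/R$ in the second.

In both cases $\langle v,\hat Ax-\hat b\rangle\le0$. Since $\langle x,g\rangle\ge\langle w^*,g\rangle\ge-\|g\|$, we also have

$$\langle v,Ax-b\rangle\ge\gamma\|g\|/2 .$$

The halfspace $\{\langle v,A'x-b'\rangle\ge0\}$ is thus a valid cut, and it keeps a ball of radius $c\gamma^5\varepsilon$ about $(A,b)$. The parameter space has dimension $O(d^2)$, and $1/\gamma\le1+1/r$. Fact 2.3 completes the proof. ∎
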